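# A Cubic Law for the Lifetime of Aloha Games with Spatial Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an Aloha game with spatial reuse, each player sets its transmission probability to meet a target rate. If the players measure interference over windows of $T$ slots, then even a stable Nash equilibrium (NE) eventually gives way to deadlock. This paper determines the exponent of its lifetime, up to constant factors, on every connected undirected interference graph of bounded degree. The target rates are assumed to be bounded below and feasible with margin $\delta$. Let $\Gamma$ be the least value of $\sum_i(p_i-q_i^*)^3$ over the fixed points $p$ other than the NE $q^*$. Once $T$ exceeds a polynomial in $1/\delta$, the logarithm of the mean lifetime of an $N$-player game lies between $cT\Gamma-\log 2N$ and $CT\Gamma$, with constants independent of $N$ and $\delta$. With equal targets, $\Gamma$ has order $\delta^{(6-d)/4}$ on large tori of dimension $d\le 6$, and order $1$ on large regular expanders. On these networks, as $N\to\infty$, windows of order $\Gamma^{-1}\log N$ are necessary and sufficient to survive $N$ rounds. If the players share a round counter, periodic restarts meet all targets with windows independent of $N$.

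## I. Introduction

Random access by selfish users is often studied as a game in which each user tries to obtain a prescribed throughput. In [1], Jin and Kesidis formulate such a game for slotted Aloha on one collision channel. In [2], Menache and Shimkin show that feasible demands on such a channel give two equilibria, one of which is better for every user. In [3], Lyu, Chew and Wong replace the single channel by an interference graph. They identify the NE with the least fixed point of the best response map and give a matrix test for its local stability. They set the remaining fixed points aside as wasteful of energy. In [4], the same authors develop a distributed control scheme for this spatial model.

One motivation for the stability analysis in [3] is that players estimate interference inaccurately. However, local stability only accounts for small errors. A network that runs for a long time, or has many players, also meets large ones. How long does the NE then last? Which feature of the game decides this, and how long must the players measure?

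Elementary arguments leave these questions open. Errors smaller than the load margin $\delta$ are harmless, and an error of that size has probability about $e^{-T\delta^2}$. Two neighbors deadlock if both transmit throughout a window, which has probability $e^{-O(T)}$. Near capacity the two exponents are far apart.

This paper shows that the answer lies in the fixed points that were set aside. Assume symmetric interference, bounded degrees, targets bounded below, and $T\ge C\delta^{-10}$. Then the lifetime exponent is comparable to

$$\Gamma=\min_{p\ne q^*}\ \sum_i (p_i-q_i^*)^3 ,$$

where $p$ runs over the fixed points. The bounds are uniform in the size and topology of the network, and they express the rate of collapse as a sum of local contributions. The stability margin does not determine $\Gamma$. A large planar torus and a large 4-regular expander with the same equal targets have the same NE and the same margin, but $\Gamma$ has order $\delta$ on the first and order $1$ on the second.

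The closest work on Aloha games is [5], in which Kesidis and Jin add white noise to the single-channel game and compute stationary distributions. Exit times from the good state of single-channel Aloha are studied in [6], [7]. For a fixed system, large deviation theory [8] expresses an exit exponent as a minimum over paths, but gives neither its size nor uniformity in $N$. Sharper results are available for reversible models, such as coupled bistable diffusions [9] and hard-core dynamics [10]; see also [11] on the effect of degree heterogeneity. The process considered here has no reversible measure to work with, and its errors are correlated and state dependent. The exponent $(6-d)/4$ is known in the physics of nucleation near a spinodal [12]. Here it is proved for the Aloha game, as a special case of a law for all bounded-degree graphs.

Three ideas in the proof are borrowed. They are the relation between a potential well and a Sobolev constant [13], a two-step Lyapunov function for parallel updates [14], and the repair of sparse faults in space-time [15].

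Section II gives the model, and Section III collects the known results that are used. Section IV relates $\Gamma$ to a Sobolev constant of the network. Section V proves the lifetime bounds. Section VI evaluates them on regular networks and analyzes restarts. Section VII concludes.

## II. Model for Aloha Games with Measured Interference

Let $\mathcal N=\{1,\dots,N\}$ be the set of players, and let $a_{ij}=1$ if $j\neq i$ interferes with $i$ and $a_{ij}=0$ otherwise. Under transmission probabilities $q$, a slot is free of interference at player $i$ with probability $\Pi_i(q)=\prod_{a_{ij}=1}(1-q_j)$. A *fixed point* for the target rates $y$ is a solution in $(0,1)^N$ of

$$y_i=q_i\Pi_i(q),\qquad i\in\mathcal N. \tag{1}$$

The targets are *feasible* if some $q\in[0,1]^N$ has $q_i\Pi_i(q)\ge y_i$ for all $i$. The following assumptions hold throughout.

- **(A1)** The interference graph is undirected and connected, $N\ge2$, and all degrees are at most $\Delta$.
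- **(A2)** $y_i\ge\eta$ for all $i$, where $0<\eta\le 1/4$.
- **(A3)** $e^{\delta}y$ is feasible, where $0<\delta\le1/4$.

Functions and inequalities act on vectors componentwise. The letters $c,C$ denote positive constants that depend only on $\Delta$ and $\eta$, and $X\asymp Y$ means $cY\le X\le CY$. The graph ball $B(i,\ell)$ of radius $\ell$ has at most $(\Delta+1)^\ell$ players.

Every player has a neighbor, so every $q$ that meets the targets lies in $[\eta,1-\eta]^N$. Starting from zero, the iteration $q_i\mapsto y_i/\Pi_i(q)$ increases and stays below every such $q$. Its limit is the least fixed point $q^*$, which is the NE of [3].

In the measured game, time is divided into rounds of $T$ slots. Let $U^t_{j,k}$ be independent uniform variables on $[0,1]$.

*Actions:* In slot $k$ of round $t\ge1$, player $j$ transmits if $U^t_{j,k}\le q_j^{t-1}$.

*Observations:* Player $i$ records the fraction of interference-free slots, $\hat\Pi^t_i(q^{t-1})$, where

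$$\hat\Pi_i^t(q)=\frac1T\sum_{k=1}^T\ \prod_{a_{ij}=1}\mathbf 1\{U^t_{j,k}>q_j\}.$$

*Updates:* Starting from $q^0=y$,

$$q_i^t=\min\Big\{\frac{y_i}{\hat\Pi_i^t(q^{t-1})},\,1\Big\}. \tag{2}$$

This is the best response iteration of [3] with $\Pi_i$ replaced by its measurement. A zero denominator gives $q_i^t=1$. Note that $q^t\ge y$ always.

The *lifetime* $\tau$ is the first $t$ at which two neighbors both have transmission probability $1$. This deadlock is permanent. It spreads by one hop per round until all throughputs are zero.

## III. Mathematical Foundation

This section states two probability inequalities, a critical point theorem, and the isoperimetric facts needed for tori.

**Theorem 1 (Hoeffding [16]).** *If $T\hat\pi$ is binomial with parameters $T$ and $\pi$, then each of the events $\hat\pi-\pi>u$ and $\pi-\hat\pi>u$ has probability at most $e^{-2Tu^2}$, for $u\ge0$.*

**Theorem 2 (Harris [17]).** *If finitely many events are all decreasing in the same independent real random variables, then the probability of their intersection is at least the product of their probabilities.*

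**Theorem 3 (Mountain pass [18]).** *Let $W\in C^1(\mathbb R^N)$ have a strict local minimum $W(0)=0$, and let $W(x_0)<0$. Suppose that every sequence along which $\nabla W\to0$ is bounded. Then $W$ has a critical point $x$ with $0<W(x)\le\max_{0\le s\le1}W(sx_0)$.*

In a $\Delta$-regular graph, let $\lambda_S$ be the least eigenvalue of the principal submatrix of $I-(a_{ij})/\Delta$ indexed by $S$. Let $\partial S$ be the set of edges leaving $S$.

**Theorem 4 ([19], [20]).** *We have $\lambda_S\ge\frac12\min_{\emptyset\neq S'\subseteq S}\big(|\partial S'|/(\Delta|S'|)\big)^2$. In the nearest-neighbor torus $\mathbb Z_M^d$, we have $|\partial S|\ge|S|^{1-1/d}$ whenever $1\le |S|\le M^d/2$.*

## IV. Fixed Points of the Game

### A. Coordinates around the Equilibrium

Put $r_j=q_j^*/(1-q_j^*)\in[\eta,1/\eta]$ and $K_{ij}=a_{ij}r_j$. The matrix $K$ is the Jacobian of the best response at $q^*$ in logarithmic coordinates. It is self-adjoint for the inner product $\langle f,g\rangle=\sum_jr_jf_jg_j$. Write

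$$\|f\|^2=\langle f,f\rangle,\qquad \|f\|_3^3=\sum_jr_j|f_j|^3,\qquad \mathcal E(f)=\langle f,f-Kf\rangle .$$

The matrix $K_B$ is $K$ with the rows and columns outside $B$ set to zero. Define

$$G_i(v)=\log\frac{\Pi_i(q^*)}{\Pi_i(\min\{1,q^*e^v\})}\in(-\infty,\infty].$$

The function $G_i$ is nondecreasing and depends only on the neighbors of $i$. A point $q^*e^v\in(0,1)^N$ solves (1) exactly when $v=G(v)$. Set $\beta=4\eta^{-3}$ and $D=\log(1/\eta)>1$.

**Lemma 1.**

*(a) $G(v)\ge Kv+\frac12Kv_+^2$ for every $v$.*

*(b) $G(v)\le Kv+\frac\beta2Kv^2$ if $v\ge0$ and $q^*e^v\le1-\eta/2$. The last condition holds whenever $v\le\eta/2$.*

*(c) There is a vector $w$ with $\delta\le w\le D$ and $Kw\le w-\delta$. In particular, $Kw^2\le D^2$.*

*(d) The operator norm of $K$ is at most $1-\sqrt\delta$.*

*Proof:* When finite, $G_i(v)=\sum_ja_{ij}\psi_j(v_j)$, where $\psi_j(u)=-\log(1-r_j(e^u-1))$. Part (a) follows from $\psi_j(u)\ge r_j(e^u-1)$. For (b), use $\psi_j'(0)=r_j$ and $\psi_j''(u)=p/(1-p)^2\le4\eta^{-2}$, where $p=q_j^*e^u$. Also $(1-\eta)e^{\eta/2}\le1-\eta/2$.

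Let $q^*e^w$ be the least fixed point for $e^\delta y$. Then $0\le w\le D$ and

$$w=\delta+G(w)\ge\delta+Kw+\tfrac12Kw^2 ,$$

which gives (c). The norm of $K$ is its Perron eigenvalue $\rho$. Take a Perron vector $\varphi$ with $\langle\varphi,1\rangle=1$ and put $\bar w=\langle\varphi,w\rangle$. The last display and Jensen's inequality give

$$(1-\rho)\bar w\ge\delta+\rho\bar w^2/2\ge\sqrt{2\rho\delta}\,\bar w .$$

This proves (d) if $\rho\ge1/2$. Otherwise (d) follows from $\delta\le1/4$. ∎

### B. Distance to the Nearest Fixed Point

**Definition 1.** The *Sobolev constant* of a nonempty set $B\subseteq\mathcal N$ is

$$\kappa(B)=\min\big\{\mathcal E(f)^3/\|f\|_3^6:\ f\ne0,\ f=0\text{ outside }B\big\}.$$

Write $\kappa=\kappa(\mathcal N)$.

Since $\mathcal E(|f|)\le\mathcal E(f)$, there is a nonnegative minimizer. Lemma 1(d), the inequality $\|f\|_3^6\le\|f\|^6/\eta$, and a test function supported on one player give

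$$\eta\,\delta^{3/2}\le\kappa\le\kappa(B)\le1/\eta. \tag{3}$$

**Proposition 1.** *The game has a fixed point other than $q^*$, and $\Gamma\asymp\kappa$.*

*Proof:* Let $p=q^*e^v\ne q^*$ be a fixed point. Then $v\ge0$, and Lemma 1 gives $Kv\le v\le Kv+\frac\beta2Kv^2$. Hence $\mathcal E(v)\le\frac\beta2\langle Kv,v^2\rangle\le\frac\beta2\|v\|_3^3$, and

$$\kappa\le(\beta/2)^3\|v\|_3^3\le C\sum_i(p_i-q_i^*)^3 .$$

In particular, the fixed points other than $q^*$ form a compact set. It remains to find one with $\sum_i(p_i-q_i^*)^3\le C\kappa$.

For $x_j\ge0$, put $p_j=1-(1-q_j^*)e^{-r_jx_j}$ and $h_j(x_j)=\log(p_j/q_j^*)$. For $x_j<0$, put $h_j(x_j)=x_j$. Then $h_j\le D$ and $h_j'(0)=1$. The fixed points correspond to the nonnegative solutions of $h(x)=Kx$. These satisfy $x\le D/\eta$, because $p\le1-\eta$. On $[0,D/\eta]$,

$$h_j''=-r_j^2(1-p_j)/p_j^2\le-c_1$$

for a constant $c_1>0$. Define

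$$W(x)=\sum_jr_j\int_0^{x_j}h_j-\tfrac12\langle x,Kx\rangle .$$

Its gradient with respect to $\langle\cdot,\cdot\rangle$ is $h(x)-Kx$. Since $W(x)=\frac12\mathcal E(x)+O(\|x\|^3)$, the origin is a strict local minimum.

Write $x=x_+-x_-$. Then $\langle-x_-,\nabla W\rangle\ge\mathcal E(x_-)$, so $\sqrt\delta\,\|x_-\|\le\|\nabla W\|$. Thus critical points are nonnegative. Moreover, where $\nabla W$ is bounded, $x_-$ is bounded and $Kx_+=h(x)+Kx_--\nabla W$ is bounded above. Hence $x$ is bounded there.

Take a minimizer $f\ge0$ for $\kappa$, scaled so that $\mathcal E(f)=\|f\|_3^3=\kappa$. Then $f\le(\kappa/\eta)^{1/3}$, and

$$W(sf)\le\kappa\,(s^2/2-c_1s^3/6)\qquad\text{while }0\le sf\le D/\eta .$$

If $\kappa$ is below a suitable constant, this range includes $s=4/c_1$, where $W<0$. Otherwise, let $f$ instead be the indicator of two neighbors, for which $W(sf)\le2Ds/\eta-\eta^2s^2$. In both cases $W$ becomes negative along a segment from the origin on which $W\le C\kappa$.

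Theorem 3 gives a critical point $x\ne0$ with $W(x)\le C\kappa$. Using $Kx=h(x)$ and the error formula of the trapezoidal rule,

$$W(x)=\sum_jr_j\Big(\int_0^{x_j}h_j-\tfrac12x_jh_j(x_j)\Big)\ge\frac{c_1}{12}\|x\|_3^3 .$$

Since $0\le p_j-q_j^*\le r_jx_j$, the corresponding fixed point has the required property. ∎

## V. Lifetime of the Equilibrium Point

### A. The Cubic Law

**Theorem 5.** *Assume (A1)–(A3). There are constants $c_0,C_0>0$ depending only on $\Delta,\eta$, and integers $R\le C\delta^{-5}$ and $n\le C\delta^{-6}$ depending only on $\Delta,\eta,\delta$, with the following properties. Put $\kappa_i=\kappa(B(i,R))$. For all $T\ge C_0\delta^{-10}$ and all integers $t\ge0$,*

$$\mathbb P(\tau\le t)\le t\sum_ie^{-c_0T\kappa_i}, \tag{4}$$

$$\mathbb P(\tau>tn)\le\exp\Big(-t\sum_ie^{-C_0T\kappa_i}\Big). \tag{5}$$

*Moreover, $\min_i\kappa_i\asymp\Gamma$, and*

$$cT\,\Gamma-\log 2N\ \le\ \log\mathbb E\tau\ \le\ CT\,\Gamma . \tag{6}$$

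Part B shows that a disturbance of total energy below a small multiple of $\kappa(B)$ dies out. The actual errors have unbounded total energy, so Part C applies this fact locally in space and time. Part D constructs a disturbance of energy $O(\kappa(B))$ that causes deadlock. Two tolerances are used throughout:

$$\gamma=\frac{\delta}{2\beta D^2},\qquad \theta=\frac{\gamma\delta}8\asymp\delta^2 .$$

### B. An Energy Barrier

**Lemma 2.** *There are a constant $\varepsilon\in(0,\eta^2]$ and an integer $L$ with $4D/\delta\le L\le C/\delta$ such that the following holds for every $B$. Let $\phi^t\ge0$ be supported in $B$, with $\sum_{t\ge1}\|\phi^t\|^2\le\varepsilon\kappa(B)$. Define*

$$z^0=0,\qquad z^t=K_B\big(z^{t-1}+\beta(z^{t-1})^2\big)+\phi^t .$$

*Then $z^t\le\eta/4$ for all $t$. If $t\ge L$ and $\phi^s=0$ for $t-L<s\le t$, then $z^t\le\gamma\delta/2$.*

*Proof:* Put $x^t=z^t+\beta(z^t)^2$ and $x^{-1}=0$. In this proof, let $h$ be the inverse of $z\mapsto z+\beta z^2$ on $[0,\infty)$. Then $h(x^t)=K_Bx^{t-1}+\phi^t$. Also $h(x)\ge x-\beta x^2$, and $h'\ge1/2$ on $[0,1/(2\beta)]$. With $\Phi(x)=\sum_jr_j\int_0^{x_j}h$, define

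$$V_t=\Phi(x^t)+\Phi(x^{t-1})-\langle x^t,Kx^{t-1}\rangle,$$

$$Q_t=\tfrac12\|x^t\|^2+\tfrac12\|x^{t-1}\|^2-\langle x^t,Kx^{t-1}\rangle .$$

With $u=x^t-x^{t-1}$, we have $4Q_t=\mathcal E(x^t+x^{t-1})+\langle u,u+Ku\rangle$. The last term is nonnegative by Lemma 1(d). Since $x^t,x^{t-1}\ge0$, it follows that

$$Q_t\ge\tfrac{\sqrt\delta}4\max\{\|x^t\|^2,\|x^{t-1}\|^2\},\qquad \|x^t\|_3^3+\|x^{t-1}\|_3^3\le8\,\kappa(B)^{-1/2}Q_t^{3/2}. \tag{7}$$

Suppose that $Q_t\le4\varepsilon\kappa(B)$ for all $t$ up to some finite horizon. If $\varepsilon$ is a small enough constant, (3) and (7) give, up to that horizon,

$$x^t\le\frac1{2\beta},\qquad \beta\big(\|x^t\|_3^3+\|x^{t-1}\|_3^3\big)\le\frac{Q_t}2 . \tag{8}$$

Hence $V_t\ge Q_t/2$. Now put $u=x^t-x^{t-2}$. Since $h'\ge1/2$,

$$V_t-V_{t-1}=\Phi(x^t)-\Phi(x^{t-2})-\langle u,Kx^{t-1}\rangle\le\langle u,\phi^t\rangle-\tfrac14\|u\|^2\le\|\phi^t\|^2 .$$

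As $V_0=0$, we obtain the stronger bound $Q_t\le2\varepsilon\kappa(B)$.

Replace $\phi$ by $\alpha\phi$ with $0\le\alpha\le1$. The maximum of $Q_t$ up to the horizon is continuous in $\alpha$ and vanishes at $\alpha=0$. We have just shown that it avoids the interval $(2\varepsilon\kappa(B),4\varepsilon\kappa(B)]$. Therefore $Q_t\le2\varepsilon\kappa(B)$ and (8) hold for all $t$. In particular, $z^t\le x^t\le\eta/4$.

If $\phi^t=0$, then (8) gives

$$\langle x^t,Kx^{t-1}\rangle=\langle x^t,h(x^t)\rangle\ge\|x^t\|^2-Q_t/2 .$$

Substituting this in the definition of $Q_t$ and using (7),

$$\|x^t\|^2\le\|x^{t-1}\|^2-Q_t\le(1-\sqrt\delta/4)\|x^{t-1}\|^2 .$$

By (7), $\|x^s\|^2\le C/\sqrt\delta$ for all $s$. Thus $L=\lceil C/\delta\rceil$ unforced steps bring every coordinate below $\gamma\delta/2$. ∎

### C. Survival

**Proposition 2.** *Let $R=(\lceil\theta^{-2}\rceil+2)L$. If $T\ge C\delta^{-9}$, then (4) holds.*

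*Proof:* Put $v^t=\log(q^t/q^*)$ and $\pi_0=(\eta/2)^\Delta$. Define the scaled errors

$$\xi_j^t=\frac2{\pi_0}\big(\Pi_j(q^{t-1})-\hat\Pi_j^t(q^{t-1})\big)_+ .$$

For $t\le0$, set $\xi^t=0$ and $v^t=v^0\le0$. If $v^{t-1}\le\eta/2$ at the neighbors of $j$, then $\Pi_j(q^{t-1})\ge\pi_0$. If also $\xi_j^t\le1$, then (2) gives

$$v_j^t\le G_j(v^{t-1})+\xi_j^t . \tag{9}$$

Errors up to $\theta$ are absorbed by the margin. Indeed, let $0\le z\le\eta/4$ and $\gamma/2\le g\le\gamma$. Then $z+gw\le\eta/2$, and Lemma 1(b),(c) give

$$G(z+gw)\le K(z+\beta z^2)+gw-g\delta+\beta g^2D^2 .$$

Since $\beta g^2D^2\le g\delta/2$ and $g\delta/2\ge2\theta$,

$$G(z+gw)+\theta\le K(z+\beta z^2)+(g-\theta/D)\,w . \tag{10}$$

Call $(j,s)$ an *outlier* if $\xi_j^s>\theta$, and put $\bar\xi=\xi\,\mathbf 1\{\xi>\theta\}$. Define the backward cone

$$\mathcal C_\ell(i,t)=\{(j,s):\ t-\ell<s\le t,\ j\in B(i,t-s)\}.$$

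Call $(i,t)$ *good* if $\sum_{\mathcal C_R(i,t)}r_j(\bar\xi_j^s)^2\le\varepsilon\kappa_i$. By (3) and $\varepsilon\le\eta^2$, the cone of a good pair contains at most $\theta^{-2}$ outliers, and all its errors are at most $1$.

*Step 1: Good pairs prevent deadlock.* Suppose that all pairs up to some time are good. We prove by induction on $t$, up to that time, that for every $i$:

(i) $v_i^t\le\eta/2$;

(ii) $v_i^t\le\gamma w_i$ if $\mathcal C_L(i,t)$ contains no outlier.

Both claims hold for $t\le0$. Given $(i,t)$, divide $(t-R,t]$ into intervals of length $L$. Some interval other than the last contains no outlier of $\mathcal C_R(i,t)$. Let $t_0\le t-L$ be its final time. For $j\in B(i,t-t_0)$, the cone $\mathcal C_L(j,t_0)$ lies in this outlier-free part of $\mathcal C_R(i,t)$. Hence $v_j^{t_0}\le\gamma w_j$ by the induction hypothesis.

Start the recursion of Lemma 2 at time $t_0$, with $B=B(i,R)$. Let the forcing be $\bar\xi$ inside $\mathcal C_R(i,t)$ and zero elsewhere. Put $g_s=\max\{\gamma/2,\ \gamma-(s-t_0)\theta/D\}$. Since $\xi\le\theta+\bar\xi$, inequalities (9) and (10) give, successively for $s=t_0,\dots,t$,

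$$v_j^s\le z_j^s+g_sw_j\le\eta/2\qquad\text{for }j\in B(i,t-s).$$

For $s\le0$ this bound is immediate. The case $s=t$ proves (i).

Since $L\ge4D/\delta$, we have $g_t=\gamma/2$. Under the hypothesis of (ii), the last $L$ steps are unforced, so $z_i^t\le\gamma\delta/2\le\gamma w_i/2$. This proves (ii). By (i), no transmission probability exceeds $1-\eta/2$.

*Step 2: Pairs are rarely bad.* Put $c_2=\pi_0^2/4$. Conditionally on the earlier rounds, Theorem 1 gives $\mathbb P(\xi_j^s>u)\le e^{-2c_2Tu^2}$ in every state. Integrating this tail,

$$\mathbb E\big[e^{c_2T(\bar\xi_j^s)^2}\,\big|\,\text{earlier rounds}\big]\le1+2e^{-c_2T\theta^2}.$$

Color the players with $\Delta^2$ colors so that players with a common neighbor have different colors. Within one round and one color, the errors are conditionally independent. The cone has at most $R(\Delta+1)^R$ elements. Successive conditioning for each color, followed by Hölder's inequality, gives

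$$\mathbb E\exp\Big(\frac{c_2T}{\Delta^2}\sum_{\mathcal C_R(i,t)}(\bar\xi_j^s)^2\Big)\le\exp\big(2R(\Delta+1)^Re^{-c_2T\theta^2}\big)\le e$$

when $T\ge CR/\theta^2$. Here $R/\theta^2\le C\delta^{-9}$. By Markov's inequality, $(i,t)$ fails to be good with probability at most $e^{1-cT\kappa_i}$. By (3), this is at most $e^{-c_0T\kappa_i}$ with $c_0=c/2$. A union bound proves (4). ∎

### D. Collapse

**Lemma 3.** *Let $T\hat\pi$ be binomial with parameters $T$ and $\pi\le1-\eta$. For $\phi\ge0$ and every $j$,*

$$\mathbb P\big(\hat\pi\le\max\{y_j,\pi e^{\theta-\phi}\}\big)\ge\big(1-e^{-T\eta^2\theta^2/2}\big)^2e^{-T\phi^2/\eta}.$$

*Proof:* The case $\pi=0$ is trivial. Otherwise, call the event $E$, and let $\mathbb P'$ be the binomial law with parameter $\pi'=\pi e^{-\phi}$. The threshold exceeds $\pi'$ by at least $(1-e^{-\theta})\eta\ge\eta\theta/2$. Thus $\mathbb P'(E)\ge1-e^{-T\eta^2\theta^2/2}$ by Theorem 1. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives

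$$\mathbb P'(E)^2\le\mathbb P(E)\Big(1+\frac{(\pi-\pi')^2}{\pi(1-\pi)}\Big)^T\le\mathbb P(E)\,e^{T\phi^2/\eta}.\qquad∎$$

**Proposition 3.** *Let $\ell\ge1/\delta$ be an integer and let $T\ge C\ell\delta^{-5}$. There is an integer $n$ with $\ell\le n\le C\ell/\delta$ such that, for each player $i$, some event $\mathcal D_i$ has the following properties.*

*(a) It depends only on the variables $U^t_{j,k}$ with $t\le n$ and $j\in B(i,3n)$.*

*(b) It implies deadlock by round $n$, from every initial state $q^0\ge y$.*

*(c) $\mathbb P(\mathcal D_i)\ge\frac12\exp(-CT\kappa(B(i,\ell)))$.*

*Proof:* Write $B=B(i,\ell)$.

*Step 1: Reduction to a deterministic path.* Given deterministic vectors $\phi^1,\dots,\phi^n\ge0$, define $p^0=y$ and

$$p_j^t=\max\Big\{y_j,\ \min\Big\{1,\ \frac{y_je^{\phi_j^t-\theta}}{\Pi_j(p^{t-1})}\Big\}\Big\}. \tag{11}$$

Let $\mathcal D_i$ be the intersection, over $1\le t\le n$ and $j\in B(i,\ell+n)$, of the events

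$$\hat\Pi_j^t(p^{t-1})\le\max\{y_j,\ \Pi_j(p^{t-1})e^{\theta-\phi_j^t}\}. \tag{12}$$

Property (a) is clear. The update (2) is order-preserving. Hence, on $\mathcal D_i$, induction gives $q^t\ge p^t$ on $B(i,\ell+n-t)$.

The events (12) are decreasing in the variables $U$, and $\Pi_j(p^{t-1})\le1-\eta$. There are at most $n(\Delta+1)^{2n}$ of them. For $T\ge Cn/\theta^2$, Theorem 2 and Lemma 3 give

$$\mathbb P(\mathcal D_i)\ge\tfrac12\exp\Big(-\eta^{-2}T\sum_t\|\phi^t\|^2\Big).$$

It therefore suffices to find a forcing with $\sum_t\|\phi^t\|^2\le C\kappa(B)$ that brings two neighbors in $B$ to $p_j^n=1$, with $n\le C\ell/\delta$.

*Step 2: A comparison rule.* Say that $p$ *dominates* a vector $z\ge0$ if $p\ge\min\{1,q^*e^{z-\gamma w}\}$. Lemma 1(a),(c) and the inequality $(z-\gamma w)_+^2\ge z^2/2-\gamma^2w^2$ give

$$G(z-\gamma w)\ge K(z+z^2/4)-\gamma w+\gamma\delta-\gamma^2D^2/2\ge K(z+z^2/4)-\gamma w+\theta .$$

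Consequently,

$$p^{t-1}\text{ dominates }z\quad\Longrightarrow\quad p^t\text{ dominates }K(z+z^2/4)+\phi^t. \tag{13}$$

*Step 3: The shape of the disturbance.* Let $f\ge0$ attain $\kappa(B)$. Scale it so that its Euler–Lagrange equation reads

$$f-K_Bf=bf^2,\qquad b=\eta^3/8 .$$

Then $\mathcal E(f)=b\|f\|_3^3=\kappa(B)/b^2$. Since $f\ge K_Bf$, neighbors $j,k\in B$ satisfy $f_k\ge\eta f_j$. Every member of $B$ has a neighbor in $B$, so

$$\tfrac14K_Bf^2\ge2bf^2 . \tag{14}$$

The inequalities $\sqrt\delta\,\|f\|^2\le\mathcal E(f)\le b\|f\|^2\max f$ show that $\max f\ge\sqrt\delta$ and $\|f\|^2\le C/\sqrt\delta$. It follows that $f\ge\eta^{2\ell}\sqrt\delta$ on $B$. Since $\|K_B^mf\|\le(1-\sqrt\delta)^m\|f\|$, we can choose $m=\lceil C\ell/\sqrt\delta\rceil$ so that

$$K_B^mf\le\min\{f/2,\ \gamma\delta/2\}. \tag{15}$$

*Step 4: The path.* The path has three phases.

In the first phase there is no forcing. Then $p^t\le q^*$, and $u^t=\log(p^t/q^*)$ satisfies $u^t\ge Ku^{t-1}-\theta$ and $u^0\ge-(D/\delta)w$. Lemma 1(c) gives $Kw\le(1-\delta/D)w$ and $\sum_{s\ge0}K^s1\le w/\delta$. Thus

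$$u^t\ge-\Big(\frac D\delta\Big(1-\frac\delta D\Big)^t+\frac\gamma8\Big)w\ge-\frac{\gamma w}2\qquad\text{for }t\ge n_1=\lceil C\delta^{-2}\rceil . \tag{16}$$

By (15), $p^{n_1}$ dominates $K_B^mf$.

The second phase runs the linear relaxation of $f$ backwards. For $k=1,\dots,m$, set

$$\phi^{n_1+k}=K_B^{m-k}(I-K_B^2)f=b\,K_B^{m-k}(I+K_B)f^2\ge0 .$$

By (13), $p^{n_1+k}$ dominates $K_B^{m-k}f$. So the path dominates $f$ at the end of this phase. By the spectral theorem, the energy spent is at most

$$\sum_{k\ge0}\|K_B^k(I-K_B^2)f\|^2=\langle f,(I-K_B^2)f\rangle\le2\mathcal E(f)=2\kappa(B)/b^2 .$$

In the third phase there is again no forcing. Suppose the path dominates $\alpha f$ with $\alpha\ge1$. Put $z^k=\alpha(2f-K_B^kf)$, so that $z^0=\alpha f$ and $z^k\ge\alpha f$. By (14),

$$K\big(z^{k-1}+(z^{k-1})^2/4\big)\ge\alpha(2K_Bf-K_B^kf)+2\alpha bf^2=z^k .$$

By (13) and (15), the path dominates $\frac32\alpha f$ after $m$ more rounds. At the maximum of $f$, and at a neighbor of that player in $B$, we have $f\ge\eta\sqrt\delta$. After $\lceil C\log(1/\delta)\rceil$ repetitions, $\alpha f\ge2D$ at both players, and both have $p_j=1$.

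The total number of rounds is $n\le n_1+Cm\log(1/\delta)\le C\ell/\delta$. ∎

### E. Proof of Theorem 5

Proposition 2 gives (4). Apply Proposition 3 with $\ell=R$. Color the players with $J=(\Delta+1)^{6n}$ colors so that players within distance $6n$ have different colors. Within a color class the events $\mathcal D_i$ are independent, and some class carries at least a fraction $1/J$ of $\sum_i\mathbb P(\mathcal D_i)$. From any state $q\ge y$, the probability of surviving $n$ more rounds is therefore at most

$$\exp\Big(-\frac1{2J}\sum_ie^{-CT\kappa_i}\Big).$$

By (3), $\log 2J\le T\kappa_i$ when $T\ge C_0\delta^{-10}$. The factor $1/(2J)$ can thus be absorbed into the exponent, and the Markov property gives (5).

Write $\kappa_{\min}=\min_i\kappa_i\ge\kappa$. Summing the tail bounds (4) and (5),

$$\frac{e^{c_0T\kappa_{\min}}}{2N}\le\mathbb E\tau\le n\big(1+e^{C_0T\kappa_{\min}}\big). \tag{17}$$

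To compare $\kappa_{\min}$ with $\kappa$, apply Proposition 3 again, with $\ell$ so large that $B(i,\ell)=\mathcal N$. For all large $T$, this gives $\mathbb E\tau\le2n'e^{CT\kappa}$, where $n'$ does not depend on $T$. Comparing with (17) and letting $T\to\infty$ yields $c_0\kappa_{\min}\le C\kappa$.

Hence $\kappa_{\min}\asymp\kappa\asymp\Gamma$ by Proposition 1. Since $\log 2n\le T\kappa_{\min}$, (17) implies (6). ∎

## VI. Lifetime versus Network Topology

In Parts A and B the graph is $\Delta$-regular and all targets equal $e^{-\delta}y_{\max}$, where $y_{\max}=\Delta^\Delta/(\Delta+1)^{\Delta+1}$. This is the largest feasible common rate, because the product of all throughputs is $\prod_iq_i(1-q_i)^\Delta$. We take $\eta=y_{\max}/2$.

### A. Regular Networks

The NE is constant and equals the smaller root of $q(1-q)^\Delta=e^{-\delta}y_{\max}$. The left side has a nondegenerate maximum at $q=1/(\Delta+1)$. Writing $r$ for the common value of $r_j$, the stability margin $\mu=1-\Delta r$ therefore satisfies $\mu\asymp\sqrt\delta$. The test matrix of [3] is $2(I-K)$, and its least eigenvalue is $2\mu$ on every $\Delta$-regular graph.

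**Proposition 4.** *For a regular network with these equal targets,*

$$\Gamma\asymp\min_{\emptyset\ne S\subseteq\mathcal N}|S|\,(\sqrt\delta+\lambda_S)^3 .$$

*Proof:* Call the right side $\Gamma'$. We have

$$\mathcal E(f)=r\mu\sum_if_i^2+r^2\sum_{\text{edges }ij}(f_i-f_j)^2 .$$

The minimum of $\mathcal E(f)/\|f\|^2$ over functions supported in $S$ is $\mu+\Delta r\lambda_S\asymp\sqrt\delta+\lambda_S$. For such functions, Hölder's inequality gives $\|f\|^6\le r|S|\,\|f\|_3^6$. Hence $\kappa\le C\Gamma'$.

For the converse we use the truncation method of [21]. Given $f\ge0$ and $k\in\mathbb Z$, put $f_k=\min\{(f-2^k)_+,2^k\}$ and $s_k=|\{f>2^k\}|$. Let $Z=\sum_k8^ks_k\asymp\|f\|_3^3$. The functions $f_k$ are nonnegative and sum to $f$, and their increments along any edge have a common sign. Therefore

$$\mathcal E(f)\ge\sum_k\mathcal E(f_k)\ge c\sum_{k:\,s_k>0}\Big(\frac{\Gamma'}{s_k}\Big)^{1/3}4^ks_{k+1}\ge c\Big(\frac{\Gamma'}{Z}\Big)^{1/3}\sum_k8^ks_{k+1}\ge c\,\Gamma'^{1/3}Z^{2/3}.$$

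The third inequality uses $8^ks_k\le Z$. Thus $\kappa\ge c\Gamma'$, and Proposition 1 completes the proof. ∎

### B. Tori and Expanders

**Proposition 5.** *Let all targets equal $e^{-\delta}y_{\max}$.*

*(a) On the torus $\mathbb Z_M^d$ with $M\ge\max\{3,\delta^{-1/4}\}$, we have $\Gamma\asymp\delta^{(6-d)_+/4}$.*

*(b) If the second largest adjacency eigenvalue of a $\Delta$-regular graph is at most $(1-\sigma)\Delta$, where $\sigma>0$, then $\Gamma\asymp\min\{1,N\delta^{3/2}\}$. Here the constants also depend on $\sigma$.*

*(c) In either family, fix $\delta$ and the other parameters, and let $N\to\infty$. If $T\le c\,\Gamma^{-1}\log N$, then $\mathbb P(\tau\le n)\to1$, with $n$ as in Theorem 5. If $T\ge C\,\Gamma^{-1}\log N$, then $\mathbb P(\tau>N)\to1$. The constants do not depend on $\delta$.*

*Proof:* In Proposition 4, every set with $|S|>N/2$ contributes at least $N\delta^{3/2}/2$.

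(a) Here $N\delta^{3/2}\ge\delta^{(6-d)_+/4}$. If $|S|=s^d\le N/2$ with real $s\ge1$, then Theorem 4 gives $\lambda_S\ge cs^{-2}$. Considering $s\ge\delta^{-1/4}$ and $s<\delta^{-1/4}$ separately,

$$s^d(\sqrt\delta+s^{-2})^3\ge\delta^{(6-d)_+/4}.$$

A cube of integer side $s$ has $\lambda_S\le1-\cos\frac\pi{s+1}\le Cs^{-2}$. The lower bound is therefore attained, up to a constant, by $s=\lfloor\delta^{-1/4}\rfloor$ if $d\le6$, and by $s=1$ otherwise.

(b) Splitting a function supported in $S$ into its mean and the remainder gives $\lambda_S\ge\sigma(1-|S|/N)$. This proves the lower bound. A single player and the whole network give the upper bound.

(c) We have $\kappa_i\asymp\Gamma$ for every $i$. On tori this follows from symmetry and Theorem 5. On expanders it follows from (3) and (b) once $N\ge\delta^{-3/2}$. For $T\ge C_0\delta^{-10}$, both claims now follow from (4) and (5).

For large $N$, smaller $T$ can occur only in the first claim. In that case, choose a matching with at least $cN$ edges. Independently for each edge, both ends transmit throughout the first round with probability at least $\eta^{2T}$, which is bounded away from zero. Hence $\mathbb P(\tau=1)\to1$. ∎

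Table I lists the resulting orders.

**Table I.** Large networks with equal targets.

| Network | Lifetime exponent $\Gamma$ | Window needed to survive $N$ rounds |
|---|---|---|
| Ring | $\delta^{5/4}$ | $\delta^{-5/4}\log N$ |
| Two-dimensional torus | $\delta$ | $\delta^{-1}\log N$ |
| Three-dimensional torus | $\delta^{3/4}$ | $\delta^{-3/4}\log N$ |
| Torus with $d\ge6$, or expander | $1$ | $\log N$ |

### C. How to Operate with Windows Independent of Network Size

The factor $\log N$ arises because one local deadlock is permanent and spreads. Players who share a round counter can remove this factor without exchanging messages.

**Proposition 6.** *Assume (A1)–(A3) and $T\ge C\delta^{-7}$. There is an integer $n_0\le C\delta^{-3}$ with the following property. If the players follow (2) and all reset to $q=y$ every $n_0$ rounds, then each player $i$ almost surely has long-run throughput at least $e^{-\delta}y_i$. In particular, demands with margin $2\delta$ are met in full by aiming a factor $e^\delta$ above them.*

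*Proof:* Take $n_0=\lceil8n_1/\delta\rceil$, with $n_1$ from (16). Fix a player $i$ and one period, and consider the pairs $(j,t)$ with $j\in B(i,n_0+1)$ and $1\le t\le n_0$. By Theorem 1 and a union bound, with probability at least $1-\delta/8$, none of these pairs is an outlier and all satisfy (12) with $\phi=0$.

On this event, (9) and (10) with $z=0$ give $v^t\le\gamma w$ at $i$ and its neighbors. Also, (16) gives $v_i^t\ge-\gamma w_i/2$ for $t\ge n_1$. Since $G(\gamma w)\le\gamma w$ by (10),

$$q_i^t\,\Pi_i(q^t)=y_ie^{v_i^t-G_i(v^t)}\ge y_ie^{-2\gamma D}\ge y_ie^{-\delta/4}\qquad(n_1\le t<n_0).$$

The expected throughput over a period is therefore at least $(1-\delta/8)^2e^{-\delta/4}y_i\ge e^{-\delta}y_i$. The periods are independent and identically distributed, so the strong law of large numbers applies. ∎

## VII. Conclusions and Future Work

We have studied best response with measured interference on undirected networks of bounded degree, with targets that are bounded below and strictly feasible. For sufficiently long windows, the lifetime exponent of the NE is comparable to the cubic distance to the nearest other fixed point, uniformly over such networks. For large regular networks with equal targets, this gives the order of the window needed on tori and expanders. Restarts on a common counter make the required window independent of the network size.

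Several questions remain. The exponent is determined only up to constants that depend on $\Delta$ and $\eta$. The condition $T\ge C_0\delta^{-10}$ has not been optimized, and the window laws of Table I are proved only as $N\to\infty$ with $\delta$ fixed. Symmetry of interference is used in Proposition 1, Lemma 2 and Proposition 3, so the corresponding law for directed networks is open.

## References

[1] Y. Jin and G. Kesidis, "Equilibria of a noncooperative game for heterogeneous users of an ALOHA network," *IEEE Commun. Lett.*, vol. 6, no. 7, 2002.

[2] I. Menache and N. Shimkin, "Fixed-rate equilibrium in wireless collision channels," in *Proc. NET-COOP*, 2007.

[3] J. Lyu, Y. H. Chew, and W.-C. Wong, "Aloha games with spatial reuse," arXiv:1304.3640, 2013.

[4] J. Lyu, Y. H. Chew, and W.-C. Wong, "Efficient and scalable distributed autonomous spatial Aloha networks via local leader election," arXiv:1602.02040, 2016.

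[5] G. Kesidis and Y. Jin, "Stochastic loss aversion for random medium access," arXiv:1201.1776, 2012.

[6] L. Kleinrock and S. S. Lam, "Packet switching in a multiaccess broadcast channel: Performance evaluation," *IEEE Trans. Commun.*, vol. 23, 1975.

[7] M. Cottrell, J.-C. Fort, and G. Malgouyres, "Large deviations and rare events in the study of stochastic algorithms," *IEEE Trans. Autom. Control*, vol. 28, 1983.

[8] Y. Kifer, "A discrete-time version of the Wentzell–Freidlin theory," *Ann. Probab.*, vol. 18, 1990.

[9] F. Barret, A. Bovier, and S. Méléard, "Uniform estimates for metastable transition times in a coupled bistable system," arXiv:0907.0537, 2009.

[10] F. den Hollander, F. R. Nardi, and S. Taati, "Metastability of hard-core dynamics on bipartite graphs," arXiv:1710.10232, 2017.

[11] H. Ishii and H. Kori, "Degree heterogeneity shapes escape mechanisms in networks of diffusively coupled bistable elements," arXiv:2602.24039, 2026.

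[12] C. Unger and W. Klein, "Nucleation theory near the classical spinodal," *Phys. Rev. B*, vol. 29, 1984.

[13] L. E. Payne and D. H. Sattinger, "Saddle points and instability of nonlinear hyperbolic equations," *Israel J. Math.*, vol. 22, 1975.

[14] C. M. Marcus and R. M. Westervelt, "Dynamics of iterated-map neural networks," *Phys. Rev. A*, vol. 40, 1989.

[15] P. Gács and J. Reif, "A simple three-dimensional real-time reliable cellular array," *J. Comput. Syst. Sci.*, vol. 36, 1988.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[17] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[18] A. Ambrosetti and P. H. Rabinowitz, "Dual variational methods in critical point theory and applications," *J. Funct. Anal.*, vol. 14, 1973.

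[19] J. Dodziuk, "Difference equations, isoperimetric inequality and transience of certain random walks," *Trans. Amer. Math. Soc.*, vol. 284, 1984.

[20] B. Bollobás and I. Leader, "Edge-isoperimetric inequalities in the grid," *Combinatorica*, vol. 11, 1991.

[21] D. Bakry, T. Coulhon, M. Ledoux, and L. Saloff-Coste, "Sobolev inequalities in disguise," *Indiana Univ. Math. J.*, vol. 44, 1995.
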